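# On the Speed of Decoding with Long Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sequence $S$ of length $n$ over an alphabet of size $\sigma$ can be compressed to about its $k$th-order empirical entropy $H_k(S)$ until $k$ nears $\log_\sigma n$. We show that the gap $g=\log_\sigma n-k\ge0$ limits how quickly the result can be read. In the cell-probe model, with $\Theta(\log n)$-bit cells and deterministic queries, any representation in $nH_k(S)+\epsilon n\log\sigma$ bits needs
$$\Omega\left(\frac{m}{1+g+\epsilon\log_\sigma n+\log_\sigma(m\log n)}\right)$$
probes in the worst case to extract $m\ge\log_\sigma n$ consecutive elements. The optimal time is $\Theta(m/g)$ when $g\ge\max(2,12\log_\sigma\log n)$, $(\log_\sigma n)^2/g\le m\le\sigma^g$ and $\epsilon$ is a large constant times $g/\log_\sigma n$. We also show that, for $\sigma=n^{o(1)}$, constant-time extraction of $\log_\sigma n$ elements from $O(nH_k(S))+o(n\log\sigma)$ bits is possible if and only if $k\le(1-\Omega(1))\log_\sigma n$.

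**Keywords:** empirical entropy; context length; random access; cell-probe lower bounds

## 1. Introduction

It has been understood since Shannon that a good predictor yields a good compressor, whose output is decoded by running the predictor again. Gagie [1] asked how long the predictor's contexts can usefully be. He showed that an adaptive predictor can match the best static one of order $k$ when $k$ is a little more than 3 below $\log_\sigma n$, but not when $k\ge\log_\sigma n$. Compression breaks down at the same point: there, no coefficient $\lambda$ lets us store every sequence in $\lambda nH_k(S)+o(n\log\sigma)$ bits [2]. These results disregard time. A decoder that consults its predictor for every element makes one memory access per element, whereas an uncompressed sequence yields $\log_\sigma n$ elements per access. We ask whether long contexts make this slowdown unavoidable.

Short contexts do not. Sadakane and Grossi [3], González and Navarro [4] and Ferragina and Venturini [5] extract $\log_\sigma n$ elements in constant time from $nH_k(S)+O(n(k\log\sigma+\log\log n)/\log_\sigma n)$ bits. The lower bounds closest to ours are due to Gańczorz [6]. He showed that methods which parse the sequence and encode the phrases must pay the term involving $k$, and need a coefficient above 1 for longer contexts. For unrestricted representations, Viola, Weinstein and Yu [7] obtained constant-time access to walks on a fixed graph. They noted that walks on long cycles inherit Pătraşcu and Viola's lower bound [8], which is superconstant only for redundancy $n/\log^{\omega(1)}n$. There are also lower bounds for grammar-compressed sequences [9,10], in which the space is measured against the size of a grammar. We know of no published bound showing that long contexts slow down every representation.

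We prove two such bounds. The first says that, if the redundancy is an $O(g/\log_\sigma n)$ fraction of the uncompressed size, then a probe yields only $O(g)$ elements, apart from the terms $1+\log_\sigma(m\log n)$ above. For example, let $\sigma\ge\log n$ and $k=\lfloor\log_\sigma n\rfloor-4$, so that adaptive prediction is still possible. Then extracting polylogarithmically many elements takes $\Omega(1)$ probes per element. For binary sequences with $k=\log n-O(\log\log n)$ and redundancy $O(n\log\log n/\log n)$, reading one machine word takes $\Omega(\log n/\log\log n)$ probes. The second bound allows any coefficient on the entropy. It shows that the familiar condition $k\le(1-\Omega(1))\log_\sigma n$ marks exactly where constant-time access to words ends, for $\sigma=n^{o(1)}$. Both bounds concern at least a word's worth of elements; we do not settle access to single elements.

The main difficulty is that the predictor's table is far smaller than the permitted redundancy, and the encoder knows in advance every lookup the decoder will need. We first turn a fast representation into a procedure that generates many *different* outputs of the predictor from one fixed memory. For this we borrow the restriction to dense sources of [11,12] and, for the second bound, repeated sampling as in [13]. We then apply cell sampling [14,15]. Its usual analysis relies on expansion, which fails here because consecutive contexts overlap almost entirely. Instead, we hide each probe among decoys and show that it reveals only a short run of contexts. The decoy calculation is the one behind soft covering [16], and our final count uses a repeated game as in [17].

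Section 2 fixes the definitions and the model. Section 3 obtains upper bounds by standard methods, for comparison. Section 4 constructs the hard sequences, Section 5 shows that their pieces cannot be generated with few probes, and Section 6 deduces the lower bounds.

## 2. Entropy, Predictability and Extraction

Let $S[1\ldots n]$ be a sequence over $\{0,\ldots,\sigma-1\}$, where $2\le\sigma\le n$ and $n$ is sufficiently large. Logarithms are binary unless a base is shown. We assume $0\le k\le\log_\sigma n$ and write $g=\log_\sigma n-k$.

For a $k$-tuple $\alpha$, let $p(\cdot\mid\alpha)$ be the empirical distribution of the elements that follow $\alpha$ in $S$, or the uniform distribution if there are none. The $k$th-order empirical entropy is given by
$$nH_k(S)=\sum_{i>k}\log\frac1{p(S[i]\mid S[i-k\ldots i-1])}.$$
We extend $p(y\mid\alpha)$ to strings $y$ by multiplying along $y$. The empirical predictability $P_k(S)$ [1] is the success rate of the best static predictor of order $k$, with the first $k$ elements counted as successes. For instance, MISSISSIPPI has $nH_1\approx8.75$ and $P_1=7/11$.

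Call a context *decisive* if it is always followed by the same element. If at most $E$ positions have contexts that are not decisive, then
$$nH_k(S)\le E\log\sigma\qquad\text{and}\qquad n(1-P_k(S))\le E.\tag{1}$$

A *representation* assigns to every sequence a list of $w$-bit cells, where $\log n\le w=O(\log n)$. Its size includes all tables that depend on the sequence. A query is given a position and must return the $m$ elements starting there, where $\log_\sigma n\le m\le n$. Our upper bounds hold on a word RAM. In our lower bounds the query algorithm is deterministic and adaptive, may depend arbitrarily on the parameters, and is charged only for the number $t$ of cells it reads in the worst case. Since a query has $\sigma^m$ possible answers,
$$t\ge m\log\sigma/w=\Omega(m/\log_\sigma n).\tag{2}$$

## 3. Upper Bounds

Assume in this section that $g\ge2$ and $\sigma^g\ge\log^{12}n$. We first decode $v=\lfloor g/2\rfloor$ elements per lookup using Duda's asymmetric numeral systems [18]. Choose powers of two $K\in[\log n,2\log n)$ and $\Phi\in[K\sigma^v,2K\sigma^v)$. For each context $\alpha$, give each $v$-tuple $y$ its own $\phi=\lceil p(y\mid\alpha)(\Phi-\sigma^v)\rceil$ residues modulo $\Phi$.

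The decoder holds a context and a state $x\in[K\Phi,2K\Phi)$. If $x\bmod\Phi$ is residue number $j$ of $y$, where $0\le j<\phi$, it outputs $y$ and computes $x'=\phi\lfloor x/\Phi\rfloor+j$. It then appends bits from the encoding to $x'$ until it has a new state $x''\ge K\Phi$. The encoder works backwards: it drops low bits of $x''$ until the result $x'$ lies in $[K\phi,2K\phi)$, and recovers $x$ from $x'$ and $y$. This step uses at most
$$\log\frac{x''}{x'}\le\log\frac{x''}{x}+\log\frac1{p(y\mid\alpha)}+O(1/K)$$
bits, so all the steps together use $nH_k(S)+O(n/\log n)$.

A table indexed by context and state performs a step in constant time and takes $O(\sigma^{k+v}\log^3n)=O(n/\log n)$ bits. We record the context, state and bit offset every $\lceil m/v\rceil$ steps. The first $k$ elements and any incomplete last tuple are stored plainly.

We can instead obtain constant time by paying a coefficient, with a parse in the style of Tunstall coding. Starting after position $k$, let each phrase be the longest string $y$ with $|y|<\log^2n$ and $p(y\mid\alpha)\ge\sigma^{-g/2}$, where $\alpha$ is the current context, followed by one more element. There are at most $2nH_k(S)/(g\log\sigma)+n/\log^2n+1$ phrases. There are $O(\sigma^{k+g/2}\log^2n)$ possible strings $y$, so a plain dictionary of them takes $O(n/\log n)$ bits.

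Cut $S$ into pieces of length $\lceil\log_\sigma n\rceil$. Mark the first piece and every piece in which a phrase ends. Store each marked piece plainly, with its position and a pointer to the place in the dictionary where the text after it continues. A bitvector supporting rank then lets us read any piece in constant time.

**Theorem 1** *Suppose $g\ge\max(2,12\log_\sigma\log n)$. We can store $S$ in $nH_k(S)+O(n\log n/m+n/\log n)$ bits and extract any $m$ consecutive elements in $O(m/g)$ time. We can also store it in $O(nH_k(S)(\log_\sigma n)/g+n/\log_\sigma n)$ bits and extract any $\lceil\log_\sigma n\rceil$ consecutive elements in constant time.*

## 4. Hard Sequences

We now allow any $g\ge0$. Given $m$ and $\epsilon\ge0$, let
$$u=\lceil g+\epsilon\log_\sigma n+4\log_\sigma(m\log n)\rceil,\qquad q=\sigma^u,\qquad a=\log q,\qquad h=\lfloor k/u\rfloor-10.$$
Then
$$q\ge(m\log n)^4\qquad\text{and}\qquad q^{h+10}\le n\le q^{h+12}.\tag{3}$$
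In this section and the next we assume that $h$ exceeds a sufficiently large constant. Hence $ha\le\log n\le2ha$ and $\epsilon\le1/h$. The construction has two further integer parameters, $f$ and $F_0$, satisfying
$$2\le f\le(h-1)/50\qquad\text{and}\qquad h\le F_0h\le2m\log n.$$

A *block* is an element of $\mathbb Z_q$, written with $u$ digits in base $\sigma$. A *key* is a tuple of $h-1$ blocks, so there are $N=q^{h-1}$ keys. A *model* $G$ is a list of functions $G_1,\ldots,G_{F_0h}$ from keys to blocks.

A *record* consists of blocks $z_{1-h},\ldots,z_{F_0h}$, of which the first $h$ are arbitrary. Step $i\ge1$ has the key $e_i=(z_{i-h+1},\ldots,z_{i-1})$ and sets
$$z_i=\begin{cases}z_{i-h}+x_i&\text{if $f$ divides $i$,}\\ z_{i-h}+G_i(e_i)&\text{otherwise.}\end{cases}$$
Steps of the first kind are *free*, and their *inputs* $x_i$ are arbitrary blocks. The other steps are *forced*. Given the model and the inputs, each step acts bijectively on the last $h$ blocks, so it can be run backwards. We divide the record into *frames* $0,\ldots,F_0$ of $h$ blocks each.

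To write a record, let $y$ be the least nonzero block that does not occur in it. Frame $j$ is written as a header followed by its blocks, with $y$ subtracted from each. The header consists of the marker $0^{2u}1$, the block $j+1$ and the block $y$. Every block written is nonzero, so the marker occurs only where intended. A written frame has at most $(h+5)u\le k$ elements, and a written record has at most $q$.

The sequence $S$ consists of as many records as fit, say $M$, padded with a prefix of the first. By (3), $M\ge q^{h+8}$. The *seed* consists of frame 0 and the inputs of every record. Let $2^L$ be the number of seeds. For a fixed model, different seeds give different sequences. Note that $n\log\sigma=O(MF_0ha)$.

Because $k\ge(h+10)u$, every context contains a complete header, and so determines the position within the record. If the next element belongs to a forced block, the context also contains the preceding $h$ blocks and the record's $y$. Such a context is therefore decisive. Headers and padding make up an $O(1/h)$ fraction of $S$, so by (1),
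$$\max\{nH_k(S),\ n(1-P_k(S))\log\sigma\}\le L+O(n\log\sigma/h).\tag{4}$$

Call a seed *balanced* if, at each step, no key is used by more than $2M/N$ records. For a uniformly random seed, the keys at a given step are independent and uniform, by bijectivity. Since $M/N\ge q^9$, a Chernoff bound and a union bound show that at least half the seeds are balanced, for every model.

Fix an interval of $F$ consecutive frames among $1,\ldots,F_0$. A record's *segment* $Z$ consists of these frames and the one before them. We renumber its frames $0,\ldots,F$ and its steps $1,\ldots,\ell$, where $\ell=Fh\le2q^{1/4}$. For a fixed model, the *deficiency* of a random segment is
$$\sum_{i\text{ free}}\bigl(a-H(Z_i\mid Z_{<i})\bigr),$$
where $H$ is Shannon entropy and $Z_{<i}$ denotes all the segment's blocks before step $i$, including frame 0. Let $c=10^{-6}$. We call a random segment *admissible* if its deficiency is at most $ca\ell/f$ and, at every step, every key has probability at most $2/N$.

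Suppose we draw a balanced seed from a distribution of entropy $L-\Delta$ and independently choose a uniformly random record. The condition on keys then holds automatically. If frames $1,\ldots,F_0$ are partitioned into intervals of length $F$, the average deficiency of the resulting segments is at most
$$\Delta F/(MF_0).\tag{5}$$
To see this, reveal the seed record by record and step by step. By the chain rule, the amounts by which its components fall short of full conditional entropy sum to $\Delta$. Conditioning only on the earlier blocks of a segment, and forgetting the record's number, cannot increase the average shortfall.

## 5. Guessing Segments

Our first aim is to confine a short list of probes to a small set of cells, without confining the keys to small sets. Fix a model and an interval. Let $\xi$ be a random variable with finite range that determines an admissible segment $Z$, addresses $A_1,\ldots,A_\tau\in\{1,\ldots,n\}$, and whether an event $\mathcal E$ occurs. Suppose $1\le\tau\le c\ell/f$ and $\Pr[\mathcal E]\ge1/4$. Put $\kappa=q^{h-4}$ and $R=q^{h-3}$.

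For $s=1,\ldots,\tau$ we form a list $U_s$ of $\kappa$ addresses. Write $\mu_s$ for probability conditioned on $U_1,\ldots,U_s$. The list $U_s$ has $A_s$ in a uniformly random place. Its other entries are independent decoys, drawn from the distribution of $A_s$ under $\mu_{s-1}$. Let $U=(U_1,\ldots,U_\tau)$.

For a function $X$ of $\xi$, let $\mu_s(X)$ denote the probability under $\mu_s$ of the value that $X$ actually takes. Under $\mu_{s-1}$, the entries of $U_s$ are independent and identically distributed. Bayes' rule therefore gives
$$\frac{\mu_s(X)}{\mu_{s-1}(X)}=\frac1\kappa\sum_{v\in U_s}\frac{\mu_{s-1}(A_s=v\mid X)}{\mu_{s-1}(A_s=v)},$$
where the sum counts multiplicities. Each decoy's term has mean 1, so
$$\mathrm E\left[\frac{\mu_s(X)}{\mu_{s-1}(X)}\;\middle|\;\xi,U_1,\ldots,U_{s-1}\right]\le1+\rho_s(X),\quad\text{where}\quad\rho_s(X)=\frac{\mu_{s-1}(A_s,X)}{\kappa\,\mu_{s-1}(A_s)\,\mu_{s-1}(X)}.\tag{6}$$
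For $X=\xi$ we have $\mathrm E[\rho_s(\xi)]\le n/\kappa\le q^{16}$. By Jensen's inequality,
$$I(\xi;U)=\mathrm E\left[\log\frac{\mu_\tau(\xi)}{\mu_0(\xi)}\right]\le17\tau a.\tag{7}$$

Call step $i$ *heavy* if $\mu_\tau(e_i)>q/N$. Say that probe $s$ *pins* step $i$ if $\rho_s(e_i)>1/\tau$; this is determined by $\xi,U_1,\ldots,U_{s-1}$. Applying (6) once for each probe gives
$$\mathrm E\bigl[\mu_\tau(e_i)\,\mathbf 1\{\text{no probe pins }i\}\bigr]\le(1+1/\tau)^\tau\cdot2/N\le6/N.$$
Thus a step is heavy without being pinned with probability at most $6/q$. It remains to count the pinned steps.

At stage $s$, call a value of $A_s$ *rare* if its probability under $\mu_{s-1}$ is below $1/(nq)$. Call a value of $e_i$ rare if its probability is below $1/(Nq)$. The probability that any actual value is rare at any stage is at most $\tau(\ell+1)/q=o(1)$.

For each $s$ and $i$, form a bipartite graph that joins an address $v$ to a key $e$ when neither is rare and
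$$\mu_{s-1}(A_s=v,\ e_i=e)>\frac\kappa\tau\,\mu_{s-1}(A_s=v)\,\mu_{s-1}(e_i=e).$$
These graphs depend only on $U$. Conditional probabilities sum to 1, so a key has at most $\tau nq/\kappa\le\tau q^{17}$ neighbors and an address has at most $\tau Nq/\kappa=\tau q^4$.

For $j>50f$, let $\Lambda_j$ be the set of keys reachable as follows. Choose $s$ and $i\le j-50f$, move from $e_i$ to an address in the graph for $(s,i)$, and then move to a key in the graph for $(s,j)$. We have $|\Lambda_j|\le\ell\tau^3q^{21}\le q^{25}$, and $\Lambda_j$ is determined by $U$ and $Z_{<j-50f}$. Call step $j$ *cheap* if $e_j\in\Lambda_j$. If no actual value is rare, then every step pinned by a probe is cheap, except possibly for the $50f$ steps starting at the first one it pins.

The key $e_j$ contains $Z_{j-50f},\ldots,Z_{j-1}$, and exactly 50 of those steps are free. Conditioning on whether $j$ is cheap therefore gives
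$$H(Z_{j-50f},\ldots,Z_{j-1}\mid Z_{<j-50f},U)\le1+50a-25a\Pr[j\text{ is cheap}].$$
Let $D_i=a-H(Z_i\mid Z_{<i},U)$ for free steps and $D_i=0$ for forced ones. The last inequality says that
$$25a\Pr[j\text{ is cheap}]\le1+D_{j-50f}+\cdots+D_{j-1}.$$
By admissibility and (7), $\sum_iD_i\le ca\ell/f+17\tau a\le18ca\ell/f$. Summing over $j$, the expected number of cheap steps is at most $36c\ell+\ell/(25a)$. Hence the expected number of heavy steps is at most
$$50f\tau+36c\ell+o(\ell)\le86c\ell+o(\ell)\le\ell/1600.$$

By Markov's inequality, more than $\ell/100$ steps are heavy with probability at most $1/16$. The negative part of the logarithm in (7) has mean below 1, as for any log-likelihood ratio. So $\mu_\tau(\xi)>q^{300\tau}\mu_0(\xi)$ also has probability at most $1/16$. We can therefore fix $U$ so that, with probability at least $1/8$ under $\mu_\tau$, the event $\mathcal E$ occurs and neither of these two events does.

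Let $T$ be the set of addresses in $U$. Under $\mu_\tau$ it always contains $A_1,\ldots,A_\tau$. Consider any sets $O_1,\ldots,O_\ell$ of at most $R$ keys each. Under $\mu_\tau$, the probability that $e_i\in O_i$ at some step that is not heavy is at most $\ell Rq/N=\ell/q\le1/16$. Discarding these outcomes leaves probability at least $1/16$ under $\mu_\tau$, and so at least $q^{-300\tau}/16$ under $\mu_0$.

**Lemma 1** *Let $Z$ be admissible, let $A_1,\ldots,A_\tau$ be addresses with $1\le\tau\le c\ell/f$, and let $\Pr[\mathcal E]\ge1/4$. There is a set $T$ of at most $\tau\kappa$ addresses with the following property. For all sets $O_1,\ldots,O_\ell$ of at most $R$ keys each, the probability is at least $q^{-301\tau}$ that $\mathcal E$ occurs, every $A_s$ lies in $T$, and $e_i\in O_i$ for at most $\ell/100$ steps.*

We now show that so few cells cannot say much about a typical model. A *claim* gives values for a segment's frame 0, for all its inputs, and for some of its other frames. It *describes* a segment that agrees with these values. If the frames it gives are $0=j_0<j_1<\cdots$, then its *stretches* are the sets $\{j_{r-1}+1,\ldots,j_r\}$. The claim is *$J$-spread* if every set of at least $24F/25$ of the frames $1,\ldots,F$ meets at least $J$ stretches.

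A *guesser* is a randomized algorithm that reads at most $\tau$ cells of an $n$-cell memory and then outputs a claim or gives up. It has no other access to the model. A *run* is a sequence of its random choices. We say that it *serves* $G$, with parameters $b\ge0$ and $J\ge1$, if there are a memory and a joint distribution of a segment $Z$ of $G$ and a run on that memory such that:

- $Z$ is admissible;
- no run has more than $2^b$ times the probability that the guesser itself gives it;
- with probability at least $1/4$, the run outputs a $J$-spread claim describing $Z$.

Fix a guesser and suppose
$$1\le\tau\le c\ell/f\qquad\text{and}\qquad b+301\tau a\le Jha/10.\tag{8}$$
For each model it serves, apply Lemma 1 to the addresses read by the run, padded to length $\tau$, with $\mathcal E$ the event in the third condition. Call $T$, together with the contents of its cells, the model's *summary*. By (3), the number of possible summaries is at most $(n2^w)^{\tau\kappa}=2^{O(R/\sqrt q)}$.

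Given any summary and any model, play the following game for $R$ rounds. In each round, run the guesser with fresh randomness on the memory that agrees with the summary and is zero elsewhere. Use the model to trace a segment from the claim's frame 0 and inputs. Call a step *old* if its key occurred at the same step in an earlier round. The round is won if the claim is $J$-spread, it describes the traced segment, and at most $\ell/100$ steps are old.

Suppose first that the summary is the model's own. Take $O_i$ to be the set of earlier keys at step $i$. By Lemma 1 and (8), whatever has happened before, a round is won with probability at least
$$2^{-b}q^{-301\tau}\ge q^{-Jh/10}.$$

Suppose instead that the summary is fixed and the model is uniformly random. Condition on the earlier rounds and on the new claim. The entries of the model not yet looked up are still independent and uniform. Call a frame *fresh* if at most $h/4$ of its steps are old. If the round is won, then at least $24F/25$ frames are fresh, so some $J$ fresh frames lie in distinct stretches.

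There are at most $F^J$ choices of $J$ frames in distinct stretches. Fix one, and condition also on the functions $G_i$ for all steps outside the chosen frames. Assume the claim is correct, and let $j$ be a chosen frame. We can compute frame $j-1$ by running forwards from the given frame preceding its stretch. We can compute frame $j$ by running backwards from the given frame ending the stretch. Neither computation uses a function belonging to a chosen frame.

These two frames determine the key, and the required value of $G_i$, at every forced step of frame $j$. If the frame is fresh, at least $h/4-1$ of these entries have not been looked up, and each has the required value independently with probability $1/q$. So the round is won with probability at most
$$F^Jq^{-J(h/4-1)}\le q^{-Jh/5}.$$

Comparing the two probabilities of winning all $R$ rounds, the served models with any one summary form at most a $q^{-JhR/10}\le2^{-R}$ fraction of all models. Summing over the summaries gives at most $2^{-R/2}<1/q$.

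**Lemma 2** *For a fixed interval and parameters satisfying (8), any guesser serves less than a $1/q$ fraction of the models.*

## 6. Lower Bounds

Suppose every sequence can be stored in $nH_k(S)+\epsilon n\log\sigma$ bits so that $m$ elements can be extracted with $t$ probes. We will show that $t=\Omega(m/u)$. If $h$ is bounded by a constant, then $u=\Omega(\log_\sigma n)$ by (3), and (2) suffices. So assume that $h$ is large.

Take $f=2$ and $F=F_0=\lceil m/k\rceil$, so that a segment is a whole record. Then $m/(2u)\le\ell\le2m$. A written record has at most $3m$ elements, so it can be extracted with $\tau=3t$ probes.

Our guesser chooses a uniformly random record number and simulates the extraction of that record. At each new cell it tosses a fair coin, and either reads the cell or invents uniformly random contents for it. It outputs the claim giving all the frames and inputs of the resulting record. Here and below, a guesser gives up if its simulation exceeds the probe limit or is otherwise malformed. Its claims are $J$-spread for $J=\lceil F/2\rceil$.

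Fix any model, and let $X$ be the representation of the sequence generated by a uniformly random balanced seed. By (4), we can pad all these representations to a common size of at most $L-1+r$ bits, where $r=\Theta(M\ell a/h)$ does not depend on the model. Since $L\le\frac34n\log\sigma$, they have at most $n$ cells. No value of $X$ has probability above $2^{1-L}$. Let $\delta=4r/(cM\ell a)$, so that $\delta=O(1/h)$ and $\delta w=O(a)$.

Choose a largest set $W$ of cells having contents $x_W$ with
$$\Pr[X_W=x_W]\ge2^{-(1-\delta)w|W|}.$$
The empty set qualifies, so $W$ exists. Counting the possible contents of the other cells shows that this probability is at most $2^{r-w|W|}$. Hence $w|W|\le r/\delta$.

Condition on $X_W=x_W$. The seed now has entropy at least $L-1-r/\delta\ge L-cM\ell a/2$. By (5), a uniformly random record is an admissible segment. Moreover, by the maximality of $W$, any specified contents for $j$ cells outside $W$ now have probability at most $2^{-(1-\delta)wj}$.

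Give the guesser a memory containing $x_W$. With each seed and record, associate the run that chooses that record, reads the probed cells that are in $W$, and invents the true contents of the other probed cells. This run describes the record. A particular run that invents $j$ cells arises in this way with probability at most $M^{-1}2^{-(1-\delta)wj}$. The guesser itself gives it probability at least $M^{-1}2^{-\tau-wj}$.

The guesser therefore serves every model, with $b=\tau(1+\delta w)=O(\tau a)$. Since $Jha/10\ge\ell a/20$, condition (8) would hold if $t/\ell$ were below a sufficiently small constant. This would contradict Lemma 2, so $t=\Omega(\ell)=\Omega(m/u)$.

**Theorem 2** *Let $0\le k\le\log_\sigma n\le m\le n$ and $\epsilon\ge0$. If every sequence $S$ is stored in at most $nH_k(S)+\epsilon n\log\sigma$ bits, then extracting $m$ consecutive elements takes*
$$\Omega\left(\frac{m}{1+g+\epsilon\log_\sigma n+\log_\sigma(m\log n)}\right)$$
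*probes in the worst case.*

In the following range the denominator is $O(g)$, and the first representation of Theorem 1 fits in the space allowed.

**Corollary 1** *Suppose $g\ge\max(2,12\log_\sigma\log n)$ and $(\log_\sigma n)^2/g\le m\le\sigma^g$. Let $\epsilon=Cg/\log_\sigma n$ for a sufficiently large constant $C$. With $nH_k(S)+\epsilon n\log\sigma$ bits, the optimal worst-case time to extract $m$ consecutive elements is $\Theta(m/g)$.*

Now let $m=\lceil\log_\sigma n\rceil$ and allow $\lambda nH_k(S)+\epsilon n\log\sigma$ bits, where $\lambda\ge1$. The cells need no longer look random, so we cannot afford to invent their contents. We will instead find many frames that depend on only a few cells outside a small sample.

Let $c_1>0$ be a sufficiently small constant, and let $C$ be a constant that is sufficiently large in terms of $c_1$. Put $B=10\lceil C\lambda t\rceil$ and suppose, for a contradiction, that $h\ge B^{4t+1}$. Take $f=\lfloor(h-1)/50\rfloor$, and let $F_0\in[h,2h]$ be a multiple of $B^{4t+1}$. Then $L=O(MF_0a)$. By (4), the representations of the hard sequences can be padded to a common size of $O(\lambda MF_0a)$ bits, which is at most $n$ cells. One query returns any frame together with its header.

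Fix a model and choose a uniformly random balanced seed. For $0\le i\le4t$, partition frames $1,\ldots,F_0$ of each record into *level-$i$ intervals* of $B^{i+1}$ frames. Each interval above level 0 has $B$ children. Let $T_0$ be empty, and obtain $T_i$ from $T_{i-1}$ by adding each cell independently with probability $1/(c_1B)$.

Call an interval at level $i\ge1$ *clustered* if it has $B/2$ frames, in distinct children, whose queries together read at most $c_1B$ cells outside $T_{i-1}$. For an interval $I$ at level $i$, let $d(I)$ be the least number of cells outside $T_i$ read by the query for a frame of $I$.

Condition on the seed and $T_{i-1}$, and let $\bar d$ be the mean of $d$ over the children of $I$. Then $d(I)$ is at most the minimum over the children, and so at most $\bar d$. If fewer than half the children attain the minimum, then $d(I)\le\bar d-1/2$. Otherwise, take a minimizing frame from each of $B/2$ children that attain it. Unless $I$ is clustered, their queries read more than $c_1B$ cells outside $T_{i-1}$. One of these cells enters $T_i$ with probability at least $1-1/e>1/2$, and then $d(I)\le\bar d-1$.

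Thus the expected value of $d$ on a random interval falls from level $i-1$ to level $i$ by at least half the probability that a level-$i$ interval is not clustered. It starts at no more than $t$ and is never negative. Hence, at some level $1\le i\le4t$, a random interval is clustered with probability at least $1/2$. Fix that level and let $F=B^{i+1}$.

Revealing $T_{i-1}$ and its contents leaves the seed with expected entropy at least
$$L-1-w\,\mathrm E|T_{i-1}|\ \ge\ L-1-O\left(\frac{t\lambda}{c_1B}\,MF_0a\right).$$
By (5) and the choice of $C$, the expected deficiency of a segment is at most $cFa/4\le ca\ell/(4f)$. Here the expectation is over the sample, its contents and the position of the interval within a record.

With probability at least $3/4$ over these three choices, the segment is therefore admissible. With probability at least $1/3$, its conditional probability of being clustered is at least $1/4$. Fix choices for which both statements hold, and let the memory contain the sampled cells.

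The guesser for this interval reads $b$ uniformly random bits and interprets them as:

- a record number;
- the segment's frame 0 and its inputs;
- the positions of $B/2$ frames;
- the addresses and contents of at most $c_1B$ cells.

It simulates the queries for those frames, taking the listed cells from its list and all others from memory, and outputs the resulting claim. It reads at most $\tau=Bt$ cells. There are $O(F)=O(h)$ inputs, so
$$b=O(\log n+Ba+c_1B\log n)$$
bits suffice. Whenever the interval is clustered, some run describes its segment using frames from $B/2$ distinct children. We associate that run with the seed and record, and an arbitrary run otherwise. The guesser gives every run probability $2^{-b}$, so the condition on the probabilities of runs holds automatically.

These claims are $J$-spread for $J=B/5$. Indeed, a set of at least $24F/25$ frames misses at most $B/25$ children. So at least $B/2-B/25$ children contain both a frame of the set and a frame given by the claim. Pick a frame of the set from each of these children. Every pick but the last lies in a stretch, and no stretch contains three picks. The set therefore meets at least $(B/2-B/25-1)/2\ge B/5$ stretches.

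It remains to check (8). We have $\ell/f\ge F\ge B^2$, so $\tau\le c\ell/f$ when $C$ is large. Also $Jha/10\ge(B\log n)/100$, whereas
$$b+301\tau a=O\left(\frac1B+c_1+\frac th\right)B\log n.$$
So (8) holds for small $c_1$ and large $C$.

Every model is thus served by the guesser for some level and position. There are at most $F_0<q$ such guessers, which contradicts Lemma 2. We conclude that $h<B^{4t+1}$, while $h+12\ge(\log_\sigma n)/u$ by (3). The entropy entered this argument only through (4), which bounds the number of prediction errors as well.

**Theorem 3** *Let $0\le k\le\log_\sigma n$, $\lambda\ge1$ and $\epsilon\ge0$. Suppose every sequence $S$ is stored in at most $\lambda nH_k(S)+\epsilon n\log\sigma$ bits, and any $\lceil\log_\sigma n\rceil$ consecutive elements can be extracted with $t$ probes. Then, for a constant $C'$,*
$$(C'\lambda t)^{4t+1}\ \ge\ \left(\frac{g+1}{\log_\sigma n}+\epsilon+\frac{\log\log n}{\log n}\right)^{-1}.$$
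*This remains true if a further $\lambda n(1-P_k(S))\log\sigma$ bits are allowed.*

When $\sigma=n^{o(1)}$ and $\epsilon=o(1)$, the right-hand side is unbounded unless $g=\Omega(\log_\sigma n)$. When $g=\Omega(\log_\sigma n)$, the second representation of Theorem 1 has a constant coefficient.

**Corollary 2** *Let $\sigma=n^{o(1)}$ and $k\le\log_\sigma n$. Every sequence $S$ can be stored in $O(nH_k(S))+o(n\log\sigma)$ bits, with constant-time extraction of any $\lceil\log_\sigma n\rceil$ consecutive elements, if and only if $k\le(1-\Omega(1))\log_\sigma n$.*
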